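# Minimax Regret for Perishable Inventory Control with Censored Demand and Lead Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to manage a perishable product when only sales, and not demand, are observed. Orders arrive after a lead time of $L$ periods, are sold oldest first, and expire after $m$ periods on the shelf. The $O(\sqrt T)$ regret bound of Zhang et al. (2018) for this problem assumes $L=0$ and competes with the best base-stock policy, which is not optimal in general. We give an algorithm with $\tilde O(\sqrt T+L)$ regret against the *optimal* policy. The bound does not depend on $m$ and holds uniformly over all demand distributions on $[0,1]$. We also prove a matching lower bound, up to logarithmic factors, for every lifetime and lead time. The main difficulty is that expiry makes the cost non-convex in the orders. In place of convexity, we prove that an optimal policy with a long lead time clears surplus stock at a rate set by the spread of the demand.

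## 1 Introduction

Perishable inventory control is a classical stochastic control problem, going back to Nahmias (1975) and Fries (1975). A manager repeatedly orders a product with a fixed lifetime, and pays for stock that is held, stock that expires, and demand that is lost. For example, a grocer must order milk days before it reaches the shelf and discard what is unsold at its expiry date. The optimal order depends on the age of every unit in stock and on every outstanding order. It has no simple form even when the demand distribution is known.

In practice the distribution is *unknown* and must be learned from sales, which hide any demand beyond the available stock. Most regret bounds for this feedback compete with a simple class of policies. For perishable products with zero lead time, Zhang et al. (2018) obtain $O(\sqrt T)$ regret against the best base-stock policy. Whenever that policy has a higher long-run cost than the optimum, converging to it means linear regret against the optimal policy.

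Lead times have mainly been studied for products that never expire. There, Agrawal and Jia (2022) obtain $\tilde O(L\sqrt T)$ regret against base-stock policies. Chen et al. (2022) obtain $\tilde O(\sqrt T+L)$ against constant-order policies. Their bound transfers to the optimal policy once $L$ exceeds a distribution-dependent multiple of $\log T$, because constant orders are then nearly optimal (Xin and Goldberg, 2016). That fact rests on convexity, which fails for perishable products (Remark 2.1).

We determine the minimax regret against the optimal perishable policy up to logarithmic factors. Appendix A discusses further related work.

- We give an algorithm with $\tilde O(\sqrt T+L)$ regret (Theorem 3.1). It needs no density, no lower bound on the mean or variance of demand, and no option to discard stock early. For $L=0$, it has the rate of Zhang et al. (2018), up to logarithms, against the stronger benchmark.
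- We prove an $\tilde\Omega(\sqrt T+L)$ lower bound for every $m$ and every $L\le T/2$ (Theorem 4.1).

These results are statistical. The algorithm solves a dynamic program that we do not claim is tractable, and our power of $\log T$ is large.

**Technical Overview.** If a policy plans for more demand than occurs, it accumulates surplus stock. Its loss is the rate at which surplus appears times the time the surplus stays. Under oldest-first sales a surplus passes to fresher units, so it can outlive $m$ and stay until a corrected order arrives. This suggests $L\sqrt T$ regret. We instead control both factors by one parameter $s$, the spread of the demand.

**Technique 1: Surplus Stays for $\tilde O(1/s)$ Periods.** If $L$ is at most about $1/s$, we cancel later orders. For larger $L$, we show that the optimal policy clears surplus without any correction. Otherwise the surplus caused by ordinary demand fluctuations would also persist, and thinning the orders would improve the policy.

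**Technique 2: Surplus Appears at Rate $\tilde O(s/\sqrt N)$.** Here $N$ is the number of observations, and we use a Bernstein-type band for the demand CDF. Below the median, the band is narrow because the lower tail is light. Above the median, errors count only up to the stock level, which on average exceeds the median by $\tilde O(s)$. The factors of $s$ cancel, and the algorithm never needs to know $s$.

## 2 Preliminaries

**Perishable Inventory.** The lifetime $m\ge1$, lead time $L\ge0$, horizon $T\ge 2$, and costs $p,h>0$ and $\theta\ge0$ are known. Demands $D_t$ are i.i.d. with an unknown CDF $F$ on $[0,1]$ and mean $\mu$. The system starts empty.

Let $a_t\ge0$ be the quantity arriving in period $t$. It is chosen from the observations of periods up to $t-L-1$, and $a_t=0$ for $t\le L$. These units can be sold in periods $t,\dots,t+m-1$, and older units are sold first. Put $U_t=\sum_{j=t-m+2}^{t}a_j$. The stock on hand, sales, leftover, stock carried forward, and expired stock are
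$$I_t=X_{t-1}+a_t,\quad S_t=\min\{I_t,D_t\},\quad R_t=I_t-S_t,\quad X_t=\min\{R_t,U_t\},\quad O_t=R_t-X_t .$$
The learner observes $S_t$ but not $D_t$. We write
$$X_t=\Phi_t(X_{t-1}),\qquad \Phi_t(x)=\min\{(x+a_t-D_t)^+,\,U_t\}.$$
Each $\Phi_t$ is nondecreasing and 1-Lipschitz, and so is $\Phi_{(j,t]}=\Phi_t\circ\dots\circ\Phi_{j+1}$.

**Optimal Policy and Regret.** Period $t$ costs $hR_t+\theta O_t+p(D_t-S_t)$. Minimizing the total cost is the same as maximizing the profit $\Pi=\sum_t(pS_t-hR_t-\theta O_t)$. Let $\mathrm{OPT}$ be the supremum of $\mathbb E[\Pi]$ over all policies that know $F$, see past demands, and respect the lead time. The regret of a learner is $\mathrm{Reg}_T=\mathrm{OPT}-\mathbb E[\Pi]$.

**Remark 2.1 (Non-convexity).** Take $m=2$ and Bernoulli$(1/2)$ demand. The arrival patterns $2,0,2,0,\dots$ and $0,2,0,2,\dots$ each have long-run cost $5h/4+\theta/2$ per period. Their average $1,1,1,\dots$ costs $3h/2+\theta/2$.

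**Conventions.** Let $C_0$ be a sufficiently large constant depending on $p,h,\theta$. Set
$$\bar a=\lceil p/h\rceil,\quad \rho=\tfrac{h}{p+h},\quad M=hT+\theta,\quad \ell=\lceil C_0\log T\rceil,\quad H=\lceil(\sqrt T+L)\ell^{30}\rceil .$$
In the proofs, hidden constants depend only on $p,h,\theta$ and not on $C_0$. If $H>T$, ordering nothing has regret at most $pH$, so for the upper bound we assume $H\le T$.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $\mathrm{poly}(T)e^{-\Omega(\ell)}$. All our random quantities are bounded by $\mathrm{poly}(T)$, so such failures change any expectation by $O(1/T)$.

## 3 $\tilde O(\sqrt T+L)$ Regret Bound for Perishable Inventory

### 3.1 Algorithm and Main Result

After a warm-up, the algorithm works in blocks of $H$ periods. At the end of each warm-up stage and each block, it writes the remaining stock off its books, although that stock stays on the shelf.

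By monotonicity of $\Phi_t$, the physical stock is at least the book stock, so book sales can be computed from observed sales. The difference between the two stocks grows only through write-offs, and it shrinks with each extra sale or expiry. Hence the physical profit is at least the book profit minus $M$ per unit written off. From now on, the learner's quantities are book quantities.

For $z\in[0,1)$, let $N(z)$ count the recorded periods with $I_t>z$. In those periods we see whether $D_t\le z$. Let $\hat F(z)$ be the fraction of them in which this holds. Each block is planned from two objects.

- **Confidence set.** $\mathcal C$ consists of all CDFs $G$ on $[0,1]$ such that, for $z\in\{0,\frac1T,\dots,\frac{T-1}T\}$,
$$|G(z)-\hat F(z)|\le\sqrt{G(z)(1-G(z))\ell/N(z)}+\ell/N(z).$$
- **Exploration bonus.** Given an estimate $\hat c$ of the median, let
$$b(I)=H\int_0^{\min\{I,1\}}\frac{w(z)}{N(z)}\,dz,\qquad w(z)=\frac1{|z-\hat c|+1/T}.$$

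Number the periods of a block $1,\dots,H$. The block starts empty, and its first $L$ arrivals are ordered before it begins. The plan maximizes profit plus bonus against the worst laws in $\mathcal C$. With $V_{H+1}(x,\cdot)=-Mx$, it solves
$$V_t(X_{t-1},a_{1:t+L-1})=\max_{a_{t+L}\in[0,\bar a]}\ \inf_{G\in\mathcal C}\ \mathbb E_{D_t\sim G}\big[pS_t-hR_t-\theta O_t+b(I_t)+V_{t+1}(X_t,a_{1:t+L})\big].\tag{1}$$
The value of the plan is $\mathrm{Val}=\max_{a_{1:L}\in[0,\bar a]^L}V_1(0,a_{1:L})$. Arrivals after period $H$ play no role in (1) and are left to the next plan. All these functions are Lipschitz uniformly in $G$, so maximizers and near-minimizers can be chosen measurably.

> **Algorithm 1.** Each warm-up stage places its first order after the previous stage ends.
>
> 1. Order $1/\sqrt T$ in each of $\ell$ periods. If sales reach $1/\sqrt T$ in fewer than $\rho\ell/2$ of the arrival periods, never order again.
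> 2. Order one batch of $\ell$ units. Let $\Delta$ be the number of periods from its arrival until it is gone.
> 3. Order $\lceil6H/\Delta\rceil$ batches of $\ell$ units, allowing $6\Delta$ periods for each. Let $\hat c$ be a median of the first $H$ demands seen with $I_t\ge1$.
> 4. For blocks $k=1,2,\dots$, form $\mathcal C$ and $b$ from the warm-up and blocks $1,\dots,k-2$, and follow the maximizers of (1). Order nothing for an incomplete final block, or if the plan is undefined.

Since $H\ge L$, the data for a block are available when its first order is due.

**Theorem 3.1.** *For every lifetime $m$, lead time $L$, and demand distribution on $[0,1]$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C(\sqrt T+L)\log^{32}T,$$
*where $C$ depends only on $p,h,\theta$.*

### 3.2 Analysis

Lemmas 3.2–3.7 are proved in Appendix B.

Let $v_H$ be the optimal expected profit of one block when $F$ is known, with no bonus or terminal charge. Orders above $\bar a$ never help (Lemma B.2), so dynamic programming gives an optimal block policy with orders in $[0,\bar a]$. We call this policy, run on demands from $F$, the *reference system*. Its quantities carry a star.

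**Lemma 3.2.** $\mathrm{OPT}\le(T/H)\,v_H+O(H)$.

**The spread.** Let $c$ be a median of $F$. Define
$$s_0=\sup_{z<z'}\,(z'-z)\min\Big\{\sqrt{\mathbb P(D\le z)},\ \mathbb P(D\ge z')\Big\},\qquad s=\max\Big\{s_0,\frac1{\sqrt T+L}\Big\}.$$
Then $1/T\le s\le1$ and $sH\ge\ell^{30}$. The analysis also uses
$$\tau=\lceil\ell^{12}/s\rceil,\qquad\Lambda=(\ell+1)\tau,\qquad A=2\ell^8,\qquad
\psi(z)=\begin{cases}\big(\frac{s}{s+c-z}\big)^2,&z<c,\\[2pt] \frac{s}{s+z-c},&z\ge c.\end{cases}$$

**Lemma 3.3.** *We have $F(z)(1-F(z))\le9\psi(z)$ for all $z$, and $\mathbb E\sum_{t\le H}(I_t^*-c)^+=O(Hs\log T)$.*

Call the input of a block *valid* if $F\in\mathcal C$, $N(z)\ge H$ for all $z<1$, $|\hat c-c|\le8s$, and $\mu\ge\rho/(4\sqrt T)$.

**Lemma 3.4 (Warm-up).** *W.h.p., the holding, expiry and write-off charges of the warm-up are $O(\ell H)$, and one of the following holds.*

- *The algorithm stops in step 1, and $\mathrm{OPT}\le p\sqrt T$.*
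- *The first block starts within $O(H)$ periods, and every block has valid input.*

**Lemma 3.5 (Bernstein-type bound).** *If the input is valid, then for all $G\in\mathcal C$ and $I\ge0$,*
$$\int_0^I(G-F)^+dz\le\frac1T+O(1)\int_0^{\min\{I,1\}}\bigg(\sqrt{\frac{\psi(z)\ell}{N(z)}}+\frac{\ell}{N(z)}\bigg)dz .$$

**Clearing surplus.** The next lemma is our main structural result. Divide the block into *windows* of $\tau$ periods. A complete window $W$ *resets* if
$$\Phi^*_W(A)-\Phi^*_W(0)\le T^{-2}.$$
In such a window, the reference orders and demands erase any starting stock up to $A$.

**Lemma 3.6 (Optimal policies clear surplus).** *If $L\ge\tau$, then w.h.p. any $\ell$ consecutive complete windows include one that resets.*

This lets us imitate the reference system when demand follows other laws in $\mathcal C$. Suppose nature picks $G_t\in\mathcal C$ as a function of $(X_{t-1},a_{1:t+L})$. Couple the two systems by $D_t=G_t^{-1}(\xi_t)$ and $D^*_t=F^{-1}(\xi_t)$, with i.i.d. uniform $\xi_t$. The surplus created in period $t$ is $e_t=(\min\{D_t^*,I_t\}-D_t)^+$, and
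$$\mathbb E[e_t\mid\xi_1,\dots,\xi_{t-1}]=\int_0^{I_t}(G_t-F)^+dz.\tag{2}$$

**Lemma 3.7 (Tracking).** *Suppose the input is valid, and fix any such strategy of nature. There are arrivals $a_t\in[0,\bar a]$, determined by $\xi_1,\dots,\xi_{t-L-1}$, such that, with $\mathcal E=\mathbb E\sum_{t\le H}e_t$,*
$$\mathbb E[\Pi-MX_H]\ge v_H-O(\ell^8+\Lambda\mathcal E),\qquad \mathbb E\sum_{t\le H}(I_t-I_t^*)^+=O(1+\Lambda\mathcal E).$$

**The bonus pays for the surplus.** We now combine the two techniques.

**Lemma 3.8 (Optimism).** *If the input is valid, then $\mathrm{Val}\ge v_H-O(H^2/T)$.*

*Proof.* Let nature choose laws within $1/H$ of each infimum in (1). By backward induction, no ordering rule that respects the lead time earns more than $\mathrm{Val}+1$ against it. Applying this to the rule of Lemma 3.7 gives, for some constant $C_1\ge1$,
$$\mathrm{Val}\ge v_H+\mathbb E\sum_tb(I_t)-C_1\Lambda\mathcal E-O(\ell^8).\tag{3}$$
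For any constant $\kappa$, the AM–GM inequality, $w\ge1/2$ and $\Lambda\ell=O(H\ell^{-16})$ give
$$\kappa\Lambda\Big(\sqrt{\frac{\psi\ell}{N}}+\frac\ell N\Big)\le\frac{Hw}{N}+\frac{\kappa^2\Lambda^2\ell}{2H}\cdot\frac{\psi}{w}.$$
The first term on the right integrates to the bonus. For the second, validity gives $1/w(z)\le9(s+|z-c|)$. Splitting the integral at $c$ yields
$$\int_0^{\min\{I,1\}}\frac\psi w\,dz=O\big(s^2\log T+s(I-c)^+\big).$$
By Lemmas 3.3 and 3.7, $\mathbb E\sum_t(I_t-c)^+=O(Hs\log T+\Lambda\mathcal E)$. Hence (2) and Lemma 3.5 give
$$2C_1\Lambda\mathcal E\le\mathbb E\sum_tb(I_t)+O\Big(\frac{\Lambda H}T+\Lambda^2s^2\ell\log T\Big)+O\Big(\frac{\Lambda^2s\ell}{H}\Big)\Lambda\mathcal E .$$
Since $\Lambda s=O(\ell^{13})$ and $sH\ge\ell^{30}$, the last coefficient is $O(\ell^{-3})\le C_1$. The middle term is $O(H^2/T)$, because $\Lambda\le H$ and $H^2/T\ge\ell^{60}$. So $C_1\Lambda\mathcal E\le\mathbb E\sum_tb(I_t)+O(H^2/T)$. Substituting into (3) proves the lemma. ∎

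*Proof of Theorem 3.1.* If the algorithm stops in step 1, Lemma 3.4 gives the bound. Otherwise, consider a block with valid input and condition on the history at its planning time. Since $F\in\mathcal C$, backward induction in (1) and Lemma 3.8 give
$$\mathbb E[\Pi-MX_H]\ge\mathrm{Val}-\mathbb E\sum_tb(I_t)\ge v_H-O(H^2/T)-\mathbb E\sum_tb(I_t).$$
Let $n_k(z)\le H$ count the periods of block $k$ with $I_t>z$. The count used to plan block $k$ is at least $H+\sum_{j\le k-2}n_j(z)\ge\frac13\big(H+\sum_{j\le k}n_j(z)\big)$. The total bonus over all blocks is therefore at most
$$3H\int_0^1w(z)\sum_k\frac{n_k(z)}{H+\sum_{j\le k}n_j(z)}\,dz=O(H\log^2T).$$
There are between $T/H-O(1)$ and $T/H$ complete blocks, and $0\le v_H\le pH$. Summing over blocks and using Lemmas 3.2 and 3.4 gives $\mathrm{Reg}_T=O(H\ell^2)$. ∎

## 4 $\tilde\Omega(\sqrt T+L)$ Lower Bound for Every Lifetime and Lead Time

**Theorem 4.1.** *There are $c_0,T_0>0$, depending only on $p,h,\theta$, with the following property. For all $m$, $L$ and $T\ge\max\{2L,T_0\}$, every learner has $\mathrm{Reg}_T\ge c_0(L+\sqrt T/\log^2T)$ on some demand distribution on $[0,1]$.*

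*Proof.* We prove each term separately.

**The term $L$.** The arrivals of periods $L+1,\dots,2L$ are chosen before any sale is possible. Let $Q_0$ be their expected total. The regret is at least $hQ_0$ if $D\equiv0$, and at least $p(L-Q_0)$ if $D\equiv1$. One of these is at least $phL/(p+h)$.

**The term $\sqrt T$.** Let demand be Bernoulli$(q)$. A unit that is sold at the first positive demand during its life has expected profit
$$f(q)=p-h\sum_{j=1}^m(1-q)^j-(p+\theta)(1-q)^m .$$
We have $f'\ge h$, $f(q)<0$ for $0<q<\rho$, and $f(q)\ge p-(p+h+\theta)(1-q)/q$. So $f$ has a root $q_0$ in a compact subinterval of $(0,1)$ that does not depend on $m$. Take $q_\pm=q_0\pm\varepsilon$, so that $\pm f(q_\pm)\ge h\varepsilon$.

By Lemma B.2, capping the learner's arrivals at $\bar a$ does not lower its profit. Let $Q=\sum_t\min\{a_t,\bar a\}\le\bar aT$. No unit does better than being sold at its first positive demand, whose timing is independent of the order. If only $j<m$ periods remain, the expected profit of such a unit differs from $f(q)$ by $O((1-q)^j)$. Thus
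$$\mathbb E_\pm[\Pi]\le f(q_\pm)\,\mathbb E_\pm[Q]+O(1).$$

Under $q_-$ we have $\mathrm{OPT}\ge0$. Under $q_+$, consider ordering $1/\ell$ in every period. W.h.p. there is no run of $\ell$ zero demands, so every positive demand empties the shelf. Hence $\mathrm{OPT}\ge f(q_+)T/(2\ell)-O(1)$.

Let $\varepsilon$ be a small constant times $1/(\ell\sqrt T)$. Pinsker's inequality gives $|\mathbb E_+Q-\mathbb E_-Q|\le\bar aT\cdot O(\varepsilon\sqrt T)\le T/(4\ell)$. So either $\mathbb E_-Q\ge T/(8\ell)$ or $\mathbb E_+Q\le3T/(8\ell)$. In both cases one instance has regret at least $h\varepsilon T/(8\ell)-O(1)=\Omega(\sqrt T/\ell^2)$. ∎

## 5 Conclusion and Future Work

For fixed costs and $L\le T/2$, the minimax regret of perishable inventory control with censored demand is $\tilde\Theta(\sqrt T+L)$, whatever the lifetime. Three questions remain.

1. **Computation.** Can this rate be attained in time polynomial in $T$, $m$ and $L$?
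2. **Sharper factors.** What is the right dependence on $\log T$ and on the costs?
3. **Other issuing rules.** Our proof uses that oldest-first dynamics are one-dimensional once the orders are fixed. Does the rate persist when customers take the freshest units?

## References

- A. Agarwal, R. Ghuge, V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. FOCS, 2024.
- S. Agrawal, R. Jia. Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research*, 2022.
- J. Bu, X. Gong, X. Chao. Asymptotic optimality of base-stock policies for perishable inventory systems. *Management Science*, 2023.
- B. Chen, J. Jiang, J. Zhang, Z. Zhou. Learning to order for inventory systems with lost sales and uncertain supplies. arXiv:2207.04550, 2022.
- M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
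- Decision-TabPFN: Ordering perishables under unknown demand cycles. arXiv:2612.32445, 2026.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- B. Fries. Optimal ordering policy for a perishable commodity with fixed lifetime. *Operations Research*, 1975.
- C. Guo, Z. Huang, X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC, 2019.
- Y. Han, X. Fan, J. Zhang, Z. Zhou. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397, 2026.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- J. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
- J. Liu, Z. Chen, K. Wang, H. Luo, L. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. NeurIPS, 2025.
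- S. Nahmias. Optimal ordering policies for perishable inventory—II. *Operations Research*, 1975.
- L. Xin, D. Goldberg. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Operations Research*, 2016.
- H. Zhang, X. Chao, C. Shi. Perishable inventory systems: Convexity results for base-stock policies and learning algorithms under censored demand. *Operations Research*, 2018.

# Appendix

## A Related Work

**Inventory.** The closest learning result is that of Zhang et al. (2018). Bu et al. (2023) show that its base-stock benchmark approaches the optimum in limiting regimes, such as a long lifetime. Decision-TabPFN (2026) compares with the optimal perishable policy under cyclic demand and bounds regret through prediction error. Han et al. (2026) give near-optimal regret for episodic inventory control with censored demand. We know of no earlier bound against the optimal perishable policy that has the minimax rate uniformly in the lifetime, the lead time and the demand distribution.

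**Techniques.** Bernstein-type CDF bands appear in Guo et al. (2019). Agarwal et al. (2024) learn monotone stochastic problems by comparing CDFs. Liu et al. (2025) integrate a Bernstein-type band against the sensitivity of a value function and treat low and high values separately. Lemmas 3.5 and 3.8 use that technique.

Recursion (1) is a robust dynamic program (Iyengar, 2005). Offsetting a worst-case model by an information bonus is in the spirit of Foster et al. (2021). Xin and Goldberg (2016) exploit the independence between outstanding orders and the demands they will meet, as we do in Lemma 3.6. The proof of Lemma B.1 follows the principle of Crandall and Tartar (1980).

## B Omitted Details from Section 3

### B.1 Technical Lemmas

**Lemma B.1 (Comparison).** *Run any two systems from empty, with arrivals $a_t\le a_t^*$ and demands $D_t$ and $D_t^*$. Let $e_t=(\min\{D_t^*,I_t\}-D_t)^+$. Then*

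*(a) $\sum_{t\le n}(O_t-O_t^*)^++(X_n-X_n^*)^+\le\sum_{t\le n}e_t$ for every $n$;*

*(b) $(X_t-X_t^*)^+\le(R_t-R_t^*)^+\le(I_t-I_t^*)^++e_t$ for every $t$.*

*Proof.* Let $x$ and $x^*$ be the stock vectors by age, and write $|\cdot|$ for the $\ell_1$ norm. Let $\Gamma(x,d)$ be what remains after demand $d$. This map is nondecreasing in $x$ and nonincreasing in $d$, and $|\Gamma(x,d)|=(|x|-d)^+$. Therefore $|(\Gamma(x,D_t)-\Gamma(x,D_t^*))^+|=e_t$, and
$$|(\Gamma(x,D_t^*)-\Gamma(x^*,D_t^*))^+|\le|\Gamma(x\vee x^*,D_t^*)|-|\Gamma(x^*,D_t^*)|\le|(x-x^*)^+|.$$
So $|(x-x^*)^+|$ does not grow at arrivals, grows by at most $e_t$ at sales, and drops by $(O_t-O_t^*)^+$ at expiry. This proves (a). Part (b) follows from $R_t\le(I_t-D_t^*)^++e_t$ and $U_t\le U_t^*$. ∎

With equal demands, $e_t=0$. So cancelling $v$ units of arrivals increases none of $I_t,S_t,R_t,O_t,X_t$. Since $\sum_{t\le n} S_t=\sum_{t\le n} (a_t-O_t)-X_n$, total sales fall by at most $v$. Marking the reduced system with a tilde, we get
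$$\tilde\Pi-\Pi\ge h\sum_t(R_t-\tilde R_t)-pv\ge h\sum_t(X_t-\tilde X_t)-pv.\tag{4}$$

**Lemma B.2.** *Capping all arrivals at $\bar a$ does not lower the profit on any demand sequence.*

*Proof.* Cap one arrival at a time, say from $\bar a+v$ to $\bar a$. For $\min\{m,\bar a\}$ periods, both systems meet all demand from this batch or older ones. If the batch expires or the horizon ends by then, the extra units add no sales. Otherwise they cost $h\bar av\ge pv$ to hold, and (4) applies. ∎

**Paths.** Fix the arrivals. A *path* is a solution of $x_t=\Phi_t(x_{t-1})$. Two paths, possibly with different demands, have the following property.

**(P)** If $x_t>y_t$, then in period $t$ the path $x$ loses no sales and the path $y$ has no expiry.

This holds because $x_t>0$ and $y_t<U_t$. Now let the paths start equal, with demands $D$ and $D'$. Summing their increments since the last time that $x\le y$, and then exchanging their roles, gives
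$$|x_t-y_t|\le\max_j\Big|\sum_{j<i\le t}(D_i-D_i')\Big|,\tag{5}$$
where $j$ ranges over the times since the common start.

**Proof of Lemma 3.2.** Take any policy with nonnegative expected profit. Then $h\sum_t\mathbb EX_t\le pT$. By averaging over offsets, we can cut the horizon into at most $T/H$ intervals of length $H$, plus two shorter ends, so that the expected starting stocks of the intervals sum to at most $\bar aT/H$.

Removing the starting stock $x$ of an interval, with the arrivals unchanged, lowers its profit by at most $px$. What remains is a block policy randomized by earlier demands, so it earns at most $v_H$. The two ends earn at most $2pH$, and $T/H\le H$. ∎

**Proof of Lemma 3.3.** Taking $z'=c$ or $z=c$ in the definition of $s_0$ gives, for $u>0$,
$$\mathbb P(D\le c-u)\le4s^2/u^2,\qquad\mathbb P(D\ge c+u)\le2s/u.\tag{6}$$
This implies $F(1-F)\le9\psi$. Write $Y=(c-D)^+$. Integrating (6) gives
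$$\mathbb EY\le4s,\quad\mathbb EY^2=O(s^2\log T),\quad\mathbb E(D-c)^+=O(s\log T),\quad\mathrm{Var}(D)\le8s.\tag{7}$$

Suppose $c\ge8s$, and order $c-8s$ in every period. Then $R_t\le(R_{t-1}+Y_t-8s)^+$. Kingman's (1962) bound says that a random walk whose steps have mean $-\eta<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\eta)$. Hence $\mathbb ER_t=O(s\log T)$.

Since $O_t,X_t\le R_t$, this policy shows that $v_H\ge H(pc-O(s\log T))$. The same bound is trivial if $c<8s$. On the other hand, $v_H\le pH\mu-h\,\mathbb E\sum_tR_t^*$, and $\mu\le c+O(s\log T)$. So $\mathbb E\sum_tR_t^*=O(Hs\log T)$. Finally, $(I_t^*-c)^+\le R_t^*+(D_t^*-c)^+$. ∎

**Proof of Lemma 3.4.** Step 1 orders $\ell/\sqrt T$ units in total, so its charges are $O(\ell\sqrt T)$. Let $q=\mathbb P(D\ge1/\sqrt T)$. W.h.p., stopping implies $q\le\rho$ and continuing implies $q\ge\rho/4$.

If $q\le\rho$, then $\mathbb E[p\min\{I,D\}-h(I-D)^+]$ is nonincreasing for $I\ge1/\sqrt T$. Hence $\mathrm{OPT}\le p\sqrt T$. If $q\ge\rho/4$, then $\mu\ge\rho/(4\sqrt T)$.

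In the second case, let $\Delta_0=\min\{m,\ell/\mu\}\le H$. W.h.p., any $\lfloor\ell/(2\mu)\rfloor$ consecutive demands total at most $\ell-1$, and any $\lceil2\ell/\mu\rceil$ total at least $\ell$. A batch on an empty shelf then keeps $I_t\ge1$ for at least $\Delta_0/2$ periods and is gone within $3\Delta_0$ periods.

Thus $\Delta\in[\Delta_0/2,3\Delta_0]$. Each batch of step 3 is gone before the next arrives, and it reveals at least $\Delta/6$ uncensored demands. So $N(z)\ge H$ for all $z<1$. The warm-up, including waits for deliveries, lasts $O(H)$ periods, and steps 2 and 3 cost $O(\ell)$ per period.

Since $I_t$ is fixed before $D_t$ is drawn, the demands in the successive periods with $I_t\ge1$ are i.i.d. from $F$. The same holds for the periods with $I_t>z$, for each fixed $z$. By (6) and Hoeffding's inequality, $|\hat c-c|\le8s$ w.h.p. Bernstein's inequality, with a union bound over grid points and counts, gives $F\in\mathcal C$ for all blocks w.h.p. ∎

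**Proof of Lemma 3.5.** At a grid point, put $\epsilon=\ell/N$. Both $F$ and $G$ lie in $\mathcal C$, and $G(1-G)\le F(1-F)+|G-F|$. Therefore
$$|G-F|\le2\sqrt{F(1-F)\epsilon}+\sqrt{|G-F|\epsilon}+2\epsilon ,$$
which gives $|G-F|\le4\sqrt{F(1-F)\epsilon}+5\epsilon$.

For $z$ in a grid cell $[z_i,z_{i+1})$, we have
$$G(z)-F(z)\le[G(z_{i+1})-G(z_i)]+|G(z_i)-F(z_i)|.$$
The first term integrates to at most $1/T$ over all cells. For the second, use Lemma 3.3, $N(z_i)\ge N(z)$, and $\psi(z_i)=O(\psi(z))$. The last bound holds because $\log\psi$ is $(2/s)$-Lipschitz and $s\ge1/T$. ∎

### B.2 The Reference System Holds Little Stock

This subsection and the next concern only the reference system, so we drop the stars. Let $\mathcal F_t$ be generated by the demands up to period $t$, and trivial for $t\le0$. Write $Z^j_t=\Phi_{(j,t]}(0)\le X_t$ for the path started empty at time $j$.

Consider a rule that cancels arrivals from period $t$ onward and respects the lead time. It can be applied on any event in $\mathcal F_{t-L-1}$. By optimality, its conditional expected gain given $\mathcal F_{t-L-1}$ is at most zero.

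Call a sequence of demands *typical* if $|\sum_{i\in J}(D_i-\mu)|\le\ell^7/4$ for every interval $J$ of at most $\tau$ periods. By (7) and Bernstein's inequality, the demands of a block are typical w.h.p.

**Lemma B.3.** *Almost surely, the following hold.*

*(a) If $L<\tau$ and the demands are typical, then $X_t\le\ell^7$ for all $t$.*

*(b) If $L\ge\tau$ and the demands in $(j,j+\tau]$ are typical, then $Z_t^j\le\ell^7$ for $j\le t\le \min\{j+\tau,H\}$.*

*Proof.* We first show that, on the event $\{a_t>0\}$,
$$\mathbb P(X_t\le\bar a^2+1\mid\mathcal F_{t-L-1})\ge\rho.\tag{8}$$
Cancel $v=\min\{a_t,1\}$ units of $a_t$. By (4), this loses at most $pv$.

Suppose $X_t>\bar a^2+1$. At most $\bar a$ units leave per period, because in a period with expiry all departures come from one batch. So the reduced system loses no sales in periods $t,\dots,t+\bar a$. Let $d$ be the difference in stock after these periods, with $d=0$ if the block ends first. The difference is nonincreasing, so the cancellation saves at least $hv+h\bar ad$ in holding cost. It loses at most $pd$ in later sales, and thus gains at least $hv$. Optimality now gives (8).

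For (a), start a path from $X_j$ at time $j=(t-L-1)^+$. For (b), start it from $0$ at time $j$. Let $\bar x_t$ be the value of this path at time $t$ when all demands are replaced by $\mu$. This value is $\mathcal F_{t-L-1}$-measurable, and the at most $\tau$ demands in $(j,t]$ are independent of $\mathcal F_{t-L-1}$.

If $a_t>0$, then with positive conditional probability those demands are typical and the event in (8) occurs. By (5), $\bar x_t\le\bar a^2+1+\ell^7/4$. Applying (5) again, the actual path is at most $\ell^7$ for all typical demands. If $a_t=0$, the stock does not increase in period $t$, and the claim follows by induction. ∎

### B.3 Proof of Lemma 3.6

Since $L\ge\tau$, we have $s=s_0$. Markov's inequality gives $s_0\le\mu$.

Fix a complete window $W=(t_0,t_0+\tau]$. All arrivals up to its end are $\mathcal F_{t_0+\tau-L-1}$-measurable, so they are independent of the demands in $W$. The conditional probability that $W$ resets, given $\mathcal F_{t_0}$, is therefore a function of these arrivals alone. Call $W$ *bad* if this probability is below $1/2$. We will prove
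$$\mathbb P(W\text{ is bad}\mid\mathcal F_{t_0-L})\le1/2.\tag{9}$$

This suffices. Whether earlier windows are bad is $\mathcal F_{t_0-L}$-measurable. By Azuma's inequality, w.h.p. at least $\ell/4$ of any $\ell$ consecutive windows are not bad. Each of those resets with conditional probability at least $1/2$ given its past. So the probability that $\ell/4$ of them are not bad and none resets is at most $2^{-\ell/4}$.

**Setup.** Choose $0\le z<z'\le1$ such that $u\beta\ge s/2$, where
$$u=z'-z,\qquad\delta=\mathbb P(D\le z),\qquad\gamma=\mathbb P(D\ge z'),\qquad\beta=\min\{\sqrt\delta,\gamma\}.$$
Let $k=\lceil\ell^2/\beta\rceil$ and $K=2k\ell$. Cut $n=\lfloor\tau/(2K)\rfloor$ disjoint *segments* of $2K$ periods from $W$. Then $nK\ge\tau/4$ and $n\ge\ell^9/(32u)\ge4A/u$.

Write $Z=Z^{t_0}$. For segment $i$, with midpoint $t'$ and endpoint $t''$, define
$$B_i=\{Z_{t''}-Z^{t'}_{t''}>T^{-2}\}.$$
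This is the event that the stock held at the midpoint still has an effect $K$ periods later.

**Step 1: In a bad window, the events $B_i$ are frequent.** Fix arrivals that make $W$ bad. Probabilities in this step are over the demands in $W$. Let $Y_t=\Phi_{(t_0,t]}(A)$. Let $E$ be the event that $W$ does not reset, so $\mathbb P(E)>1/2$.

On $E$, the nonincreasing gap $Y_t-Z_t$ stays above $T^{-2}$. By (P), $Z$ has no expiry and $Y$ loses no sales. Each lost sale of $Z$ then reduces the gap, so $Z$ loses at most $A$ sales in $W$.

Some typical demand sequence lies in $E$. On it, every arrival is either sold by $Z$ or remains at the end. By Lemma B.3(b) and $\tau\mu\ge\ell^{12}$,
$$\sum_{t\in W}a_t\le\tau\mu+2\ell^7\le2\tau\mu.\tag{10}$$

Let $E_i\subseteq E$ be the event that, in addition, $Z$ loses at most $u/2$ sales in segment $i$. On $E$, this fails for at most $2A/u\le n/2$ segments. So $\frac1n\sum_i\mathbb P(E_i)\ge1/4$.

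Take a demand sequence in $E_i$ and a period $j$ in the first half of segment $i$ with $D_j\ge z'$. Replace $D_j$ by any value at most $z$. We claim that the new sequence lies in $B_i$. Let $Z^+$ be the new version of $Z$. The path $Z^{t'}$ is unchanged and lies below $Z$, so it suffices to show $Z^+_{t''}-Z_{t''}>T^{-2}$.

- If $Z^+$ has expiry in some period $t\in[j,t'']$, then $Z^+_t=U_t\ge Y_t$. It stays above $Y$ afterward, which gives the claim.
- Otherwise, only the lost sales of $Z$ can reduce the difference. Then $Z^+_{t''}-Z_{t''}\ge u-u/2>T^{-2}$.

Now resample $D_j$ independently. The old value is independent of the new sequence, so the claim gives
$$\delta\,\mathbb P(E_i,\ D_j\ge z')\le\gamma\,\mathbb P(B_i,\ D_j\le z).$$
Let $N_i^+$ and $N_i^-$ count the demands in the first half of segment $i$ that are at least $z'$ and at most $z$, respectively. Summing over $j$ gives $\delta\,\mathbb E[N_i^+\mathbf 1_{E_i}]\le\gamma\,\mathbb E[N_i^-\mathbf 1_{B_i}]$. Since $K\gamma\ge64$,
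$$\mathbb E[N_i^+\mathbf 1_{E_i}]\ge K\gamma\,\mathbb P(E_i)-\sqrt{K\gamma}\ge K\gamma\big(\mathbb P(E_i)-\tfrac18\big).$$
Hence $\frac1n\sum_i\mathbb E[N_i^-\mathbf 1_{B_i}]\ge K\delta/8$. By Cauchy–Schwarz and $K\delta\ge\beta$,
$$\frac1n\sum_i\mathbb P(B_i)\ge\frac{(K\delta/8)^2}{K\delta+(K\delta)^2}\ge\frac{\beta}{128}.\tag{11}$$

**Step 2: Optimality limits the effect of thinning.** For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge T^{-4}$, consider cancelling a fraction $\lambda$ of the first $2\tau\mu$ units that arrive in $W$. This rule respects the lead time. Let $d_t^\lambda=X_t-\tilde X_t\ge0$ be the resulting reduction in stock, and put
$$\Xi=\sum_\lambda\frac1\lambda\sum_{t\in W}d_t^\lambda,\qquad\nu=\frac{\max\{c,s\}}4.$$
By (7), $\mu=O(\nu\log T)$. Applying (4) and optimality to each $\lambda$ gives
$$\mathbb E[\Xi\mid\mathcal F_{t_0-L}]=O(\tau\mu\log T)=O(\tau\nu\log^2T).\tag{12}$$

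When $W$ is bad, (10) shows that all its arrivals are thinned. We then have three bounds for $t\in W$:
$$d_t^\lambda\ge\min\{X_t,\ d_{t-1}^\lambda+\lambda a_t-O_t\},\qquad d_t^\lambda\ge\lambda Z_t,\qquad d_t^1=\min\Big\{X_t,\sum_{t_0<j\le t}a_j\Big\}.\tag{13}$$

- The first follows from $R_t-\tilde R_t=\min\{R_t,\,d^\lambda_{t-1}+\lambda a_t\}$ and $\tilde X_t\le\tilde R_t$.
- The second follows by induction from $d_t^\lambda\ge\min\{R_t-\tilde R_t,\,U_t-\tilde U_t\}$. Indeed, $Z_t$ is at most each of $R_t$, $Z_{t-1}+a_t$, and the part of $U_t$ that arrived in $W$.
- The third holds because later arrivals do not affect the fate of older units. So $d_t^1$ is the part of $X_t$ that arrived in $W$.

**Step 3: Each event $B_i$ makes thinning effective.** Let $\mathcal G$ be the event that any $k$ consecutive demands in $W$ total at least $k\nu$. W.h.p., any $k$ consecutive demands include $k/4$ that are at least $c$ and $k\gamma/2$ that are at least $u$. Since $u\gamma\ge s/2$, the event $\mathcal G$ holds w.h.p.

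Suppose that $W$ is bad and that $B_i\cap\mathcal G$ occurs. On $[t',t'']$, the gap $g_t=X_t-Z_t^{t'}$ is nonincreasing and lies in $(T^{-2},\bar aH]$. By (P), $O_t\le g_{t-1}-g_t$ on $(t',t'']$. Also $Z$ loses no sales there, because $Z_t>Z_t^{t'}$.

Cut $(t',t'']$ into $\ell$ pieces of $2k$ periods. The gap can shrink by a factor of $5/4$ in only $O(\log T)$ of them. So at least $\ell/2$ pieces $(t_1,t_2]$ satisfy $g_{t_1}\le\frac54g$, where $g=g_{t_2}$.

In such a piece, $X_t\ge g$ throughout and the total expiry is at most $g/4$. For each $t$ among its last $k$ periods, since $Z$ loses no sales,
$$Q_t:=Z_{t_1}+\sum_{t_1<j\le t}a_j\ \ge\sum_{t_1<j\le t}D_j\ \ge\ k\nu.$$
If $g\ge k\nu$, the third part of (13) gives $d_t^1\ge\min\{g,Q_t\}\ge k\nu$. Otherwise, take the dyadic $\lambda\in\big(\frac g{2k\nu},\frac g{k\nu}\big]$, which is at least $T^{-4}$. The first two parts of (13) give
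$$d_t^\lambda\ge\min\{g,\lambda Q_t\}-g/4\ge g/4\ge\lambda k\nu/4.$$
In both cases the piece contributes at least $k^2\nu/4$ to $\Xi$. So segment $i$ contributes at least $Kk\nu/16$.

**Putting together.** Since $\beta\ge1/(2T)$, we have $\mathbb P(\mathcal G^c)\le\beta/256$. By (11), whenever $W$ is bad,
$$\mathbb E[\Xi\mid\mathcal F_{t_0}]\ge\frac{Kk\nu}{16}\cdot\frac{n\beta}{256}=\Omega(\tau\nu\ell^2).$$
Comparing with (12), the probability in (9) is $O(\log^2T/\ell^2)$. This is at most $1/2$ for large $C_0$. ∎

### B.4 Proof of Lemma 3.7

Stars again mark the reference system. Validity and $\mu\ge s_0$ give $\mu\ge\rho s/4$. By Lemma 3.5, Cauchy–Schwarz and $\int_0^1\psi=O(s\log T)$, every $G\in\mathcal C$ satisfies
$$\int_0^1(G-F)^+dz=O\Big(\sqrt{\ell s\log T/H}+\ell/H\Big)=O(s\ell^{-14})\le\min\{1/\Lambda,\ \mu/2\}.$$
So each $e_t\in[0,1]$ has conditional mean at most $1/\Lambda$, and each $D_t$ has conditional mean at least $\mu/2$.

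Let $k_1=\lceil4A/\mu\rceil\le\tau$. By Chernoff bounds for adapted sequences and Lemma 3.6, the following hold w.h.p.

1. Any $\Lambda$ consecutive $e_t$ total at most $\ell$.
2. Any $k_1$ consecutive $D_t$ total at least $A$.
3. The reference demands are typical. If $L\ge\tau$, any $\ell$ consecutive complete windows include a reset.

We work on this event. Let $H'=H-k_1$, and set $a_t=0$ for $t>H'$. We choose the earlier arrivals so that, by induction on $t\le H'$,
$$(X_t-X_t^*)^+\le T^{-2}+\sum_{t-\Lambda<j\le t}e_j\qquad\text{and}\qquad X_t\le A.\tag{14}$$

**Long lead time, $L\ge\tau$.** Take $a_t=a_t^*$. Then $X_t\le\Phi^*_t(X_{t-1})+e_t$. Let $t_0$ be the start of the last resetting window completed by time $t$, or $t_0=0$ if there is none. We have $t-t_0\le\Lambda$, and $X_{t_0}\le A$ by induction. Therefore
$$X_t\le\Phi^*_{(t_0,t]}(X_{t_0})+\sum_{t_0<j\le t}e_j\le\Phi^*_{(t_0,t]}(0)+T^{-2}+\sum_{t_0<j\le t}e_j.$$
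Since $\Phi^*_{(t_0,t]}(0)\le X_t^*$, the first part of (14) follows. By Lemma B.3(b) and the Lipschitz property, each full or partial window maps $x$ to at most $x+\ell^7$. So $X_t\le(\ell+1)\ell^7+1+\ell\le A$.

**Short lead time, $L<\tau$.** Deduct each surplus from the earliest possible orders. That is, take $a_t=a_t^*-r_t$, where
$$r_t=\min\Big\{a_t^*,\ \sum_{j\le t-L-1}e_j-\sum_{j<t}r_j\Big\}.$$
Let $J_t=\sum_{j\le t}(e_j-r_j)$. Since $r_t\le J_{t-1}$, Lemma B.1(b) gives $(X_t-X_t^*)^+\le J_t$ by induction.

If $\sum_{j\le t}r_j\ge\sum_{j\le t-\Lambda}e_j$, the first part of (14) follows. Otherwise, every arrival in $(t-\Lambda+L,\,t]$ was cancelled in full. This interval has at least $k_1$ periods and starts with stock at most $A$, so $X_t=0$. In both cases, Lemma B.3(a) gives $X_t\le\ell^7+\ell\le A$.

**Accounting.** By (14) and item 2, $X_H=0$. Lemma B.1(b) extends the first part of (14) to all $t\le H$, with $2\Lambda$ in place of $\Lambda$. Summing over $t$ and using Lemma B.1(b) once more,
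$$\sum_t(I_t-I_t^*)^++\sum_t(R_t-R_t^*)^+=O\Big(1+\Lambda\sum_te_t\Big).$$
This proves the second claim and bounds the extra holding cost.

By Lemma B.1(a), the extra expiry is at most $\sum_te_t$. Up to time $H'$ we cancel at most $\sum_te_t$ units, so Lemma B.1(a) also gives
$$\sum_{t\le H'}S_t=\sum_{t\le H'}(a_t-O_t)-X_{H'}\ge\sum_{t\le H'}S_t^*-2\sum_te_t.$$
The expected reference sales after time $H'$ are at most $k_1\mu=O(\ell^8)$. Taking expectations, with $O(1/T)$ for the failure event, proves the first claim. ∎
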